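# Capacity versus Context in Ideal Compression: A Sharp 1 − 1/e Law for Structure Functions and Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Wang, Liao and Li interpret the Kolmogorov structure function as an idealized model scaling law for language models. They derive data and model scaling laws separately, from power-law assumptions on the data. We show that for every source of independent, identically distributed sentences of bounded length, the model scaling curve alone determines the optimal redundancy at each capacity and context length, up to a factor $1-1/e$. The error terms are a small additive constant and a shift in capacity of the order of one sentence length plus a logarithm. Models have unbounded running time and need only be lower semicomputable, so the result covers Solomonoff induction. In particular, the expected Kolmogorov complexity of a corpus exceeds its entropy by between $1-1/e$ and $1$ times the algorithmic index of resolvability, up to an error of that same order. Both constants are optimal. Uniformly frequent facts attain $1-1/e$, and a nested hashing source attains $1$ with any prescribed scaling curve. For power laws we obtain the joint law in capacity and context, with explicit upper and lower constants.

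## 1 Introduction

A language model can obtain knowledge from its weights or from its context. If the model is viewed as a compressor, both routes have a price in bits. Knowledge in the weights uses capacity, while knowledge taken from the context is paid for by the prediction errors made before it is learned.

Pan et al. (2025) develop the compression view of the first route. They propose the Kolmogorov structure function $h_X$ as the ideal model scaling law. For their Syntax-Knowledge model they bound the total Bayesian redundancy on $N$ sentences by $\widetilde O(N^\alpha)$, using the index of resolvability of Barron and Cover (1991). Under separate assumptions they show that $C$ bits of capacity give per-sentence redundancy $\Theta(C^{1-1/\alpha})$.

The second route affects this program in two places. First, the models allowed in $h_X$ can learn from the whole corpus in context, which removes the power law. Second, a resolvability bound commits to one predictor before reading the data, so a predictor that keeps learning may beat it. We determine how large this improvement can be. Our contributions are as follows.

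1. **A Structure Function with Bounded Context.** A standard argument shows that $h_X$ is a straight line for typical corpora from a computable Syntax-Knowledge model. We therefore introduce context length as a second resource (Section 3).

2. **The Trade-off for Every I.I.D. Source.** Our main result bounds the two-variable structure function between $1-1/e$ and $1$ times an explicit transform of the model scaling curve, up to the errors above (Theorem 4.1). It requires no prior, power law or computability of the source.

3. **Data Scaling from Model Scaling.** We deduce a converse to the resolvability bound for Kolmogorov complexity and for Bayesian redundancy. In the Bayesian case, the factor $1/2$ that follows from Jeon and Van Roy (2022) becomes $1-1/e$. For power-law curves we obtain the joint law $(C^{1/\alpha}+W)^{\alpha-1}$, where $W$ is the context length (Sections 4.2 and 4.3).

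4. **Optimality.** Two explicit families attain the two constants. They can share a Zipf model scaling law and still have different data scaling constants (Section 5).

## 2 Background

**Sources.** Sentences lie in $\mathcal X=\{0,1\}^\ell$ and are drawn independently from an arbitrary distribution $P$. Logarithms are binary, and $z_+=\max(z,0)$. We write $D(P\|q)=\mathbb E_P\log(P/q)$, also when $q$ has total mass below one.

**Complexity.** $K$ denotes prefix Kolmogorov complexity. For a lower semicomputable function, it is the complexity of the simplest program approximating that function from below. We use the coding theorem (Li and Vitányi, 2008): every lower semicomputable $\nu\ge0$ with $\sum_z\nu(z)\le1$ satisfies
$$\nu(z)\le 2^{K(\nu)-K(z)+O(1)}.\tag{1}$$
Our results remain true, with the same constants, if all complexities are conditioned on a fixed string.

**Models.** A *static model* is a rational probability vector $q$ on $\mathcal X$. It predicts each sentence without reading the others. A *context model* is a lower semicomputable $Q:\mathcal X^*\to[0,1]$ with $Q(x)\ge\sum_{y\in\mathcal X}Q(xy)$. It predicts $Q(y\mid x)=Q(xy)/Q(x)$. This class contains all computable autoregressive predictors and Solomonoff's mixture.

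**Error Terms.** An integer $n\ge2$ bounds the capacities and context lengths under consideration, which are integers. We put
$$\sigma=\ell+\lceil\log n\rceil,\qquad \Delta=\kappa\sigma,$$
where $\kappa$ is a sufficiently large integer depending only on the universal machine.

## 3 Kolmogorov Structure Function and Context Length

For a corpus $X\in\mathcal X^N$, the structure function $h_X(C)$ is the least value of $-\log Q(X)$ over computable distributions $Q$ of complexity at most $C$. Pan et al. argue in their Appendix B.1 that power-law mixture weights give it a power-law shape. This needs a restriction on $Q$, by a standard fact about stochastic strings (see Vereshchagin and Vitányi, 2004).

**Proposition 3.1.** *Let $\ell\le N$, and let the corpus $X$ have a computable marginal law of complexity $O(\log N)$. With probability at least $1-1/N$,*
$$h_X(C)=K(X)-C+O(\log N)$$
*for all $C$ between a sufficiently large multiple of $\log N$ and $K(X)$.*

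A Syntax-Knowledge model with fixed computable ingredients and bounded sentences satisfies the hypothesis, whatever its discount parameter. Its Bayesian mixture is a short program that learns every fact in context. To recover a scaling law, we limit how much a model can read.

**Definition 3.2.** The *model scaling curve* and the *structure function with context $W$* are
$$R(C)=\min_{q:\,K(q)\le C}D(P\|q),\qquad F(C,W)=\min_{Q:\,K(Q)\le C}D(P^W\|Q),$$
where $q$ ranges over static models and $Q$ over context models.

To relate $F$ to $h_X$, cut the corpus into blocks of $W$ sentences and restart the model on each block. Only finitely many models have complexity at most $C$. By the law of large numbers, the optimal code length per sentence therefore tends to $H(P)+F(C,W)/W$ as $N\to\infty$.

## 4 Explaining the Trade-off

### 4.1 Capacity and Context

One simple way to use context is to choose a static model, store $C$ bits of its description, and transmit the remaining bits at the start of each block. The best redundancy of this form is
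$$\Lambda(C,W)=\min_q\big\{(K(q)-C)_+ +W\,D(P\|q)\big\}=\min_c\big\{(c-C)_+ +W R(c)\big\}.$$
This quantity depends on the source only through $R$. It is nonincreasing and $1$-Lipschitz in $C$, and we allow real values of its second argument.

**Theorem 4.1.** *For every distribution $P$ on $\{0,1\}^\ell$, every $0\le C\le n$ and every $1\le W\le n$,*
$$F(C+\Delta,W)\le\Lambda(C,W),\qquad F(C,W)\ge\Big(1-\frac1e\Big)\Lambda(C+\Delta,W)-\frac1n.$$
*More generally, for every real $\lambda\in[1,n]$,*
$$F(C,W)\ge\Big(1-\big(1-\tfrac1\lambda\big)^W\Big)\Lambda(C+\Delta,\lambda)-\frac1n.\tag{2}$$

Thus no form of in-context learning removes more than about $37\%$ of the redundancy of the simple scheme. Since the main error is a shift in capacity, the bound remains informative when a block has much less than one bit of redundancy.

The lower bound rests on the following lemma. It says that what a model learns in context can be moved into a static model, at a price of one bit of capacity per bit of redundancy incurred so far.

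**Lemma 4.2 (Distillation).** *Let $Q$ be a context model with $K(Q)\le C\le n$, and write $F_t=D(P^t\|Q)$. If $0\le t<n$ and $F_{t+1}<\infty$, then for every $\lambda\in[1,n]$,*
$$\Lambda(C+\Delta,\lambda)\le F_t+\lambda\,(F_{t+1}-F_t)+\frac1n.$$

The idea is to let $Q$ generate its own context. If $F_t$ is small, it has a reasonable chance of generating a context after which it predicts $P$ well. Good static models then have large total algorithmic probability. A covering argument shows that one of them has a short description. The description does not refer to $P$, which may be uncomputable.

### 4.2 Data Scaling Law

Let $\mathsf{Red}_K(N)=\mathbb E\,K(X_{1:N})-NH(P)$ be the redundancy of the ideal compressor. The classical estimate is $0\le\mathsf{Red}_K(N)\le K(P)+O(\log N)$ for computable $P$. It says little when the source contains far more knowledge than the corpus reveals.

**Corollary 4.3.** *For every $P$ on $\{0,1\}^\ell$ and $N\ge2$, let $\Lambda_N=\min_q\{K(q)+N D(P\|q)\}$. Then*
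$$\Big(1-\frac1e\Big)\Lambda_N-O(\ell+\log N)\le\mathsf{Red}_K(N)\le\Lambda_N+O(\log N).$$

Here $\Lambda_N/N$ is the index of resolvability, with $K$ as the description length.

Pan et al. measure capacity by mutual information in their model scaling theorem. With that convention the error terms disappear. For a random source $P_\phi$, let $\mathsf{Red}_M(c)$ be the infimum of $\mathbb E\,D(P_\phi\|M)$ over random distributions $M$ with $I(\phi;M)\le c$.

**Proposition 4.4.** *For every prior on $\phi$, let $\overline\Lambda_N=\inf_c\{c+N\,\mathsf{Red}_M(c)\}$. Then*
$$\big(1-(1-1/N)^N\big)\,\overline\Lambda_N\le I(X_{1:N};\phi)\le\overline\Lambda_N.$$
*For each $N$, some prior on a finite alphabet attains the lower bound.*

Distillation also applies to a sliding window, where the model is not charged for its earlier predictions.

**Corollary 4.5.** *Let $G(y\mid x)$, $x\in\mathcal X^W$, be a computable predictor with $K(G)\le C$, where $C+\Delta\le n$ and $W<n$. For every $\lambda\in[1,n]$,*
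$$\mathbb E\,D\big(P\,\|\,G(\cdot\mid X_{1:W})\big)\ge\frac{\Lambda(C+2\Delta,\lambda)-\mathsf{Red}_K(W)-1/n}{\lambda}.$$

### 4.3 Power Laws

When $R$ follows a power law, letting $\lambda$ vary with $t$ in Lemma 4.2 improves the constant.

**Theorem 4.6.** *Fix $A>0$ and $0<\alpha<1$, and put $a=1/\alpha-1$. Consider sources indexed by $s\to\infty$, with $\ell=o(s)$ and $R(xs)\sim A(xs)^{-a}$ for every fixed $x>0$. Take $n=\lceil s^{2+a}\rceil$. If $\Delta\le C=O(s)$ and $W=\Theta(s^{1/\alpha})$, then*
$$\Big(C^{1/\alpha}+\frac{AW}{\alpha}\Big)^\alpha-C-o(s)\ \le\ F(C,W)\ \le\ \min_{c\ge C}\{c-C+AWc^{-a}\}+o(s).$$

The redundancy per sentence therefore has order
$$F(C,W)/W\asymp\big(C^{1/\alpha}+W\big)^{\alpha-1}.$$
The two exponents of Pan et al. are the two ends of this formula. For $C=o(s)$, the ratio of the lower bound to the upper bound tends to $(1-\alpha)^{1-\alpha}\ge e^{-1/e}>0.69$. We do not claim that this ratio is optimal for exact power laws.

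## 5 Two Extremal Data Generation Models

Fix rational probabilities $p_1,\dots,p_m$ with $m\le n$, and let $\rho(c)=\sum_{k>c}p_k$. The knowledge is a uniformly random vector $\theta\in\{0,1\}^m$. In this section complexities are conditioned on the public data $(p,n)$. For uniform $p$ this changes them by only $O(\log n)$. Both sources below have $\ell=O(\log n)$, so $\Delta=O(\log n)$.

**Independent Facts.** Assume $p_1\ge\dots\ge p_m$. A sentence is a pair $(k,\theta_k)$ with $k\sim p$. Write $\pi_k=1-(1-p_k)^W$.

**Theorem 5.1.** *With probability at least $1-1/n$ over $\theta$, for all $\Delta\le C\le n$ and $1\le W\le n$,*
$$\rho(C+\Delta)\le R(C)\le\rho(C-\Delta),\qquad \sum_{k>C+\Delta}\pi_k\le F(C,W)\le\sum_{k>C-\Delta}\pi_k.$$

For uniform $p$ and $\Delta\le C\le m$, this gives
$$\Lambda(C,m)=m-C+O(\log n),\qquad F(C,W)=\big(1-(1-1/m)^W\big)(m-C)+O(\log n).$$
So (2) with $\lambda=m$ is an equality up to $O(\log n)$, simultaneously for all these $C$ and $W$. Taking $W=m=n\to\infty$ and $C\le m/2$ shows that $1-1/e$ is optimal in Theorem 4.1. It is also optimal in Corollary 4.3, since (1) gives $\mathsf{Red}_K(m)\le F(\Delta,m)+O(\log m)$.

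**Nested Hashing.** Now let $p$ be arbitrary. Let $\mathbb F$ be the field with $2^{3\lceil\log n\rceil}$ elements, viewed as a binary vector space with the usual dot product. Draw $k\sim p$ and uniform $u,v\in\mathbb F$, all independently. The sentence is
$$\Big(k,\ u,\ v,\ \big\langle v,\ \textstyle\sum_{i\le k}\theta_iu^{i-1}\big\rangle\Big).$$

**Theorem 5.2.** *With probability at least $1-1/n$ over $\theta$, for all $\Delta\le C\le n$ and $1\le W\le n$,*
$$\rho(C+\Delta)-4/n\le R(C)\le\rho(C-\Delta),$$
$$F(C,W)\ge\Lambda(C,W)-O\big(\sqrt{\Lambda(C,W)\log n}+\log n\big).$$

Thus every nonincreasing rational curve from $1$ to $0$ occurs as a model scaling curve, up to the stated errors. This includes staircases like the one sketched by Pan et al. For these sources the simple scheme is asymptotically optimal whenever $\Lambda\gg\log n$, so the constant $1$ cannot be lowered for any shape.

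**Comparison under Zipf's Law.** Take $m=s^2$ and $p_k=(1+o(1))\,k^{-1/\alpha}/\zeta(1/\alpha)$ uniformly in $k$. Both sources satisfy the hypothesis of Theorem 4.6 with the same $A$. At $C=\Delta$ and $W=\Theta(s^{1/\alpha})$, replacing sums by integrals gives the following limits of $F(C,W)/(W/\zeta(1/\alpha))^\alpha$.

| Source | Limit | At $\alpha=1/2$ |
|---|---|---|
| Any source with this curve (lower bound) | $(1-\alpha)^{-\alpha}$ | $1.41$ |
| Independent facts | $\Gamma(1-\alpha)$ | $1.77$ |
| Nested hashing (largest possible) | $(1-\alpha)^{-1}$ | $2$ |

## 6 Discussions and Related Work

**Resolvability and Its Converses.** Our upper bounds are the two-part coding argument of Barron and Cover (1991). Haussler and Opper (1997) bound cumulative risk on both sides through Laplace transforms of distances, with the Hellinger distance in the lower bound. Yang and Barron (1999) obtain minimax rates from metric entropy.

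The closest result we know is the rate-distortion lower bound of Jeon and Van Roy (2022). In our notation it reads
$$I(X_{1:N};\phi)\ge\sup_c\min\{c,N\,\mathsf{Red}_M(c)\}.$$
This guarantees $\overline\Lambda_N/2$, and gives no more for $N$ uniform facts. Proposition 4.4 starts from the same observation, that the posterior predictive is an admissible compressed model, and applies it at every sample size. To our knowledge, the optimal constant and the version for an individual source at every capacity are new.

**Algorithmic Statistics.** Vereshchagin and Vitányi (2004) characterize the shapes of the unrestricted structure function, where nontrivial shapes require nonstochastic strings. Theorem 5.2 shows that bounded context allows arbitrary shapes for sources that are easy to sample. Lemma A.1 is a weighted form of the principle of Vereshchagin and Vitányi (2010) that many descriptions yield a simple one. We prove it with a potential function in the style of online set cover (Alon et al., 2009).

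**Describing a Model by Its Learning Curve.** Finzi et al. (2026) measure the information in a trained network through losses accumulated during training. Lemma 4.2 is in the same spirit. It needs no shared randomness, pays its overhead only once, and covers uncomputable predictors.

**Power-Law Facts.** The independent-facts source is Dębowski's (2011) Santa Fe process. Closely related sources underlie the scaling models of Hutter (2021) and Michaud et al. (2023). The constant $\Gamma(1-\alpha)$ is classical in occupancy theory (Karlin, 1967). Our second source uses the small-bias hash of Alon et al. (1992), and its analysis is the collision argument behind the leftover hash lemma.

## 7 Concluding Remarks

For i.i.d. sentences, the ideal data and context scaling laws are determined by the model scaling curve to within the sharp factor $1-1/e$. An optimized resolvability bound can be improved by this factor and no more. Three questions remain.

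1. The best lower constant for exact power laws lies between the first two rows of the table in Section 5. We have not determined it.
2. Our proof uses independence. With dependent sentences, context also carries information that no static model can store.
3. Our constructions ignore running time. Efficient models may have a different trade-off.

## Appendix A. The Distillation Lemma

Put $\varepsilon=1/(12n^2)$ and $B=2^\ell/\varepsilon$. Let $\mathcal G$ be the finite set of static models obtained by normalizing a vector of positive integers with sum at most $3B$. Constants hidden in $O(\sigma)$ depend only on the universal machine, and not on $\kappa$.

### A.1 From Many Models to One Simple Model

**Lemma A.1.** *Let $k\ge2$ be an integer and $r\ge0$. If*
$$\sum_{q\in\mathcal G:\ D(P\|q)\le r}2^{-K(q)}\ge2^{-k},$$
*then some $q\in\mathcal G$ has $D(P\|q)\le r+\varepsilon$ and $K(q)\le k+O(\sigma+\log k)$.*

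*Proof.* We first replace the set in the hypothesis by a member of a family that does not depend on $P$. Every $q\in\mathcal G$ has $-\log q(y)\le\log(3B)$, so we may assume $H(P)+r\le\log(3B)$. Let $\mathcal S$ consist of the sets
$$\Big\{q\in\mathcal G:\ -\sum_yP'(y)\log q(y)\le\tau\Big\},$$
where the coordinates of $P'\in[0,1]^{\mathcal X}$ are multiples of $B^{-2}$, and $\tau\in[0,\log(3B)+1]$ is a multiple of $\varepsilon/2$. Membership reduces to comparing rational numbers, so $\mathcal S$ is computable from $(\ell,n)$. Moreover,
$$L:=\lceil\log(|\mathcal S|+2)\rceil=2^{O(\sigma)}.$$

Rounding $P$ to such a $P'$ changes each cross-entropy by at most $2^\ell B^{-2}\log(3B)\le\varepsilon/4$. Take the least admissible $\tau\ge H(P)+r+\varepsilon/4$. The resulting set $S^*\in\mathcal S$ contains the set in the hypothesis, and all its members have $D(P\|q)\le r+\varepsilon$.

Next we select a short list of models that meets $S^*$. Enumerate the halting programs with output in $\mathcal G$. Let the $i$-th have output $q_i$ and length $b_i$, and put $s_i=\min(1,L2^{k-b_i})$. Kraft's inequality gives $\sum_is_i\le L2^k$.

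On each arrival we decide whether to select it. Let $J$ be the number selected so far. Call a set *unhit* if it contains no selected model, and define
$$\Psi=\sum_{S\in\mathcal S\text{ unhit}}\ \prod_{i:\,q_i\in S}(1+s_i)\ +\ 2^J\prod_i(1+s_i)^{-1},$$
with products over the arrivals so far. Initially $\Psi=|\mathcal S|+1<2^L$.

Suppose arrival $i$ were selected with probability $s_i$. In expectation, each affected term of the sum would be multiplied by $(1-s_i)(1+s_i)\le1$, and the last term would be unchanged. Hence some decision of positive probability does not increase $\Psi$. We take such a decision, which is computable because $\Psi$ is rational. In particular, we always select when $s_i=1$.

We now use $2^s\le1+s\le4^s$ on $[0,1]$. Since $\Psi<2^L$ throughout, its last term gives $J\le L+2L2^k$.

At some finite time the shortest programs of all members of $S^*$ have arrived. If $S^*$ were still unhit, all its arrivals would have $s_i<1$, and these $s_i$ would sum to at least $L$. Its term in $\Psi$ would then be at least $2^L$, a contradiction.

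So a member of $S^*$ is selected. It is described by $\ell,n,k$ and its position in the list, using $k+O(\sigma+\log k)$ bits. ∎

### A.2 Proof of Lemma 4.2

For $x\in\mathcal X^t$ with $P^t(x)>0$, define
$$\iota(x)=\log\frac{P^t(x)}{Q(x)},\qquad r(x)=D\big(P\,\|\,Q(\cdot\mid x)\big)\ge0.$$
Under $P^t$ their means are $F_t$ and $F_{t+1}-F_t$. Put $\delta=1/(2n^2\ell(n\ell+4))$. Call $x$ *regular* if $P^t(x)\ge\delta2^{-t\ell}$ and $\iota(x)\le n\ell+2$. A regular $x$ has $Q(x)\ge\delta2^{-2n\ell-2}$.

**Step 1: Rounding the predictions.** For regular $x$, let $j\ge0$ be the largest integer with $w_j:=(1+\varepsilon)^{-j}\ge Q(x)$. Then $j\le2^{O(\sigma)}$. Define
$$z_y=\Big\lceil\frac{B\,Q(xy)}{w_j}\Big\rceil,\qquad Z=\sum_yz_y\le B+2^\ell,\qquad q_x(y)=\frac{z_y+1}{Z+2^\ell}.$$
We have $q_x\in\mathcal G$ and $q_x(y)\ge Q(y\mid x)/((1+\varepsilon)(1+2\varepsilon))$. Therefore
$$D(P\|q_x)\le r(x)+5\varepsilon.\tag{3}$$

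Given $x$, a program for $Q$ and the pair $(j,Z)$, we can compute $q_x$. Indeed, approximate $Q$ from below and evaluate the ceilings. They increase to their final values in finite time, because the ceiling function is left-continuous. They are all final exactly when their sum reaches $Z$.

For each fixed $(j,Z)$, this procedure is a partial computable map on $\mathcal X^t$. The image of $Q$ under this map is lower semicomputable, has mass at most one, and has complexity at most $C+O(\sigma)$. Apply (1) and sum over the $2^{O(\sigma)}$ pairs $(j,Z)$. For every $q\in\mathcal G$ we obtain
$$\sum_{x\text{ regular}:\ q_x=q}Q(x)\le2^{C+O(\sigma)}\,2^{-K(q)}.\tag{4}$$

**Step 2: Few contexts beat the scaling curve.** For an integer $0\le h\le n\ell+2$, let
$$E_h=\{x\text{ regular}:\ \iota(x)\le h,\ \ r(x)+6\varepsilon<R(C+h+\Delta-3)\}.$$
We claim that $P^t(E_h)<\delta$.

Otherwise $Q(E_h)\ge\delta2^{-h}$. Let $r^*$ be the maximum of $r$ on the finite set $E_h$. By (3) and (4), the hypothesis of Lemma A.1 holds with radius $r^*+5\varepsilon$ and $k=C+h+O(\sigma)$. Since $\log k=O(\sigma)$, some static model has complexity at most $C+h+O(\sigma)$ and divergence at most $r^*+6\varepsilon$. For large enough $\kappa$, this contradicts the definition of $E_h$.

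**Step 3: Averaging.** Call $x$ *exceptional* if it lies in some $E_h$ or has $P^t(x)<\delta2^{-t\ell}$. Exceptional contexts have total probability at most $(n\ell+4)\delta$. Write $\Lambda=\Lambda(C+\Delta,\lambda)$. The uniform model shows that $\Lambda\le n\ell$. We claim that every nonexceptional $x$ satisfies
$$\Lambda\le(\iota(x)-2)_+ +\lambda r(x)+6n\varepsilon.\tag{5}$$

This is immediate if $\iota(x)>n\ell+2$. Otherwise $x$ is regular, and we take $h=\lceil\iota(x)_+\rceil$. Since $x\notin E_h$, some static model has complexity at most $C+\Delta+h-3$ and divergence at most $r(x)+6\varepsilon$. Now (5) follows from $(h-3)_+\le(\iota(x)-2)_+$.

The function $\psi(z)=z+(2^{-z}-1)\log e$ is nonnegative and at least $z-2$. Also $\mathbb E\,2^{-\iota}\le1$. Hence
$$\mathbb E(\iota-2)_+\le\mathbb E\,\psi(\iota)\le F_t.$$
The right side of (5) is always nonnegative, so taking expectations gives
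$$\Lambda\le F_t+\lambda(F_{t+1}-F_t)+6n\varepsilon+n\ell(n\ell+4)\delta.$$
The last two terms sum to $1/n$. ∎

## Appendix B. Proofs for Sections 3 and 4

**Proof of Proposition 3.1.** Let $Q_\pi$ be the marginal law. By Kraft's and Markov's inequalities, $K(X)\ge-\log Q_\pi(X)-\log N$ with probability at least $1-1/N$.

From $Q_\pi$ compute a prefix code with lengths $b(x)\le-\log Q_\pi(x)+O(1)$. Store the first $j=\min\{C-O(\log N),b(X)\}$ bits of the codeword of $X$. Give mass $2^{j-b(x)}$ to each $x$ whose codeword extends those bits, and complete this to a distribution. It has complexity at most $C$, so
$$h_X(C)\le b(X)-j\le K(X)-C+O(\log N).$$
The reverse inequality follows from (1). ∎

**Proof of Theorem 4.1.** For the upper bound, let $q$ attain $\Lambda(C,W)$. Let $\omega$ be the first $\min\{C,K(q)\}$ bits of a shortest program for $q$. Define
$$Q(x_{1:t})=\sum_\tau2^{|\omega|-|\tau|}\prod_{i\le t}q_\tau(x_i),$$
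where $\tau$ ranges over halting programs that extend $\omega$ and output a static model $q_\tau$. By Kraft's inequality, $Q$ is a context model. It has $K(Q)\le C+\Delta$, and $Q\ge2^{-(K(q)-C)_+}q^W$ on $\mathcal X^W$. This proves the upper bound.

For the lower bound, take any $Q$ with $K(Q)\le C$ and $F_W<\infty$. Lemma 4.2 gives
$$F_{t+1}\ge\Big(1-\frac1\lambda\Big)F_t+\frac{\Lambda(C+\Delta,\lambda)-1/n}{\lambda}\qquad(0\le t<W).$$
Iterating from $F_0\ge0$ proves (2). Finally, take $\lambda=W$ and use $(1-1/W)^W\le1/e$. ∎

**Proof of Corollaries 4.3 and 4.5.** Set $Q(x)=2^{-K(x)}$ on $\mathcal X^N$. Extend it to shorter strings by summation and to longer strings by zero. This context model has complexity $O(\log(N\ell))$ and redundancy $\mathsf{Red}_K(N)$. Theorem 4.1 with $n=\max\{N,K(Q)\}$ and the Lipschitz property of $\Lambda$ give the lower bound of Corollary 4.3. The upper bound is (1) applied to $q^N$.

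For Corollary 4.5, start instead from $Q(xy)=2^{-K(x)}G(y\mid x)$ on $\mathcal X^{W+1}$. Then $K(Q)\le C+\Delta$ and $F_W=\mathsf{Red}_K(W)$, and $F_{W+1}-F_W$ is the quantity to be bounded. Apply Lemma 4.2 with $t=W$. ∎

**Proof of Proposition 4.4.** Write $I_t=I(X_{1:t};\phi)$. For any $M$, draw the sentences independently of $M$ given $\phi$. Then
$$I_N\le I(\phi;M)+I(\phi;X_{1:N}\mid M)\le I(\phi;M)+N\,\mathbb E\,D(P_\phi\|M),$$
which proves the upper bound.

The posterior predictive after $t$ sentences carries at most $I_t$ bits about $\phi$ and has expected divergence $I_{t+1}-I_t$. Thus $\overline\Lambda_N\le I_t+N(I_{t+1}-I_t)$. Iterating from $I_0=0$ proves the lower bound.

For equality, take $N$ independent uniform facts with equal frequencies. Then $I_N=N(1-(1-1/N)^N)$. Every $M$ satisfies
$$N\,\mathbb E\,D(P_\theta\|M)\ge\sum_kH(\theta_k\mid M)\ge N-I(\theta;M),$$
and the uniform model attains this bound. Hence $\overline\Lambda_N=N$. ∎

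**Proof of Theorem 4.6.** Here $\Delta=o(s)$. Theorem 4.1 gives $F(C,W)\le\Lambda(C,W)+\Delta$. The upper bound follows by evaluating at $c=\max\{C,(aAW)^\alpha\}=\Theta(s)$.

For the lower bound, monotonicity of $R$ makes $R(c)\sim Ac^{-a}$ uniform for $c/s$ in compact subsets of $(0,\infty)$. Consequently
$$\min_c\{c+\lambda R(c)\}=\min_{c>0}\{c+\lambda Ac^{-a}\}+o(s),\tag{6}$$
uniformly for $\lambda/s^{1+a}$ in such sets. Indeed, large values of $c/s$ are excluded by the first summand, and small values by the second together with monotonicity.

Let $Q$ attain $F(C,W)$. Fix $\eta>0$ and a constant $T$ with $Ts\ge(C^{1/\alpha}+AW/\alpha)^\alpha$ for all large $s$. Put $c_t=C+\eta s+F_t$, a nondecreasing sequence.

While $t<W$ and $c_t\le Ts$, apply Lemma 4.2 with $\lambda=c_t^{1+a}/(aA)$, which lies in $[1,n]$ for large $s$. For this $\lambda$ the minimum on the right of (6) is attained at $c_t$. Hence
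$$F_t+\lambda(c_{t+1}-c_t)\ge c_t-C+\lambda Ac_t^{-a}-o(s)=F_t+\eta s+\lambda Ac_t^{-a}-o(s).$$
For large $s$ this gives $c_{t+1}-c_t\ge Ac_t^{-a}$. By convexity, $c_{t+1}^{1+a}-c_t^{1+a}\ge(1+a)A$.

Either the sequence passes $Ts$ or these increments hold for all $t<W$. In both cases $c_W\ge(C^{1/\alpha}+AW/\alpha)^\alpha$. Since $\eta$ was arbitrary, the lower bound follows. ∎

## Appendix C. Proofs for Section 5

In both sources, a sentence consists of a question independent of $\theta$ and an answer determined by the question and $\theta$. Let $f(c,W)$ be the minimum of
$$H(W\text{ answers}\mid W\text{ questions})$$
when $\theta$ is uniform on a subset of $\{0,1\}^m$ of density at least $2^{-c}$.

**Lemma C.1.** *With probability at least $1-1/n$ over $\theta$, for all $1\le C,W\le n$ and $c=C+4\lceil\log n\rceil$, we have $F(C,W)\ge f(c,W)$ and $R(C)\ge f(c,1)$.*

*Proof.* Fix $Q$, and let $V=\{\theta:D(P_\theta^W\|Q)<f(c,W)\}$. For $\theta$ uniform on $V$, the average divergence is at least $I(\theta;X_{1:W})$. This mutual information equals the conditional entropy of the answers. So $V$ has density below $2^{-c}$, and the same argument applies to static models.

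At most $2^C$ models of each kind have complexity at most $C$. A union bound over models and pairs $(C,W)$ gives failure probability at most $2n^2n^{-4}\le1/n$. ∎

**Proof of Theorem 5.1.** For the upper bounds, store the first $\min\{m,C-\Delta\}$ bits of $\theta$. The static model guesses the other answers uniformly. The context model mixes uniformly over the other bits, and so loses one bit per distinct unstored fact in the block.

For the lower bounds, let $\theta$ be uniform on a set of density at least $2^{-c}$, and put $h_k=H(\theta_k\mid\theta_{<k})\in[0,1]$. Then $\sum_k(1-h_k)\le c$. Let $S$ be the random set of indices asked. The chain rule and the monotonicity of $\pi_k$ give
$$\mathbb E_S\,H(\theta_S)\ge\sum_k\pi_kh_k\ge\sum_{k>c}\pi_k.$$
Apply Lemma C.1, noting that $\pi_k=p_k$ when $W=1$. ∎

**Proof of Theorem 5.2.** Store $\theta_1,\dots,\theta_j$ and guess uniformly whenever $k>j$. This static model has complexity at most $j+O(\log n)$ and divergence $\rho(j)$. It proves the upper bound on $R$, and also
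$$\Lambda(C,W)\le\Lambda^\circ(C)+O(\log n),\qquad\text{where }\ \Lambda^\circ(c)=\min_{0\le j\le m}\{(j-c)_+ +W\rho(j)\}.\tag{7}$$

Let $\theta,\theta'$ be independent and uniform on a set of density at least $2^{-c}$. They share their first $j$ bits with probability at most $2^{-(j-c)_+}$. If they differ within the first $k$ bits, the difference of the two polynomials has fewer than $m$ roots. Their answers to a question with index $k$ then agree with probability at most $(1+n^{-2})/2$.

We bound entropy below by minus the logarithm of the collision probability. By Jensen's inequality, we may first average the collision probability over the seeds $u,v$.

For $W=1$ and an index $k>c+\log n$, the collision probability is at most $1/n+(1+n^{-2})/2$. The answer therefore has entropy at least $1-4/n$. Lemma C.1 gives the lower bound on $R$.

For general $W$, condition on the indices $k_1,\dots,k_W$, and let $N_j$ count those exceeding $j$. Summing over the length $j$ of the longest common prefix of $\theta$ and $\theta'$, the collision probability is at most
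$$(1+n^{-2})^W\sum_{j=0}^m2^{-(j-c)_+-N_j}.$$
Thus
$$f(c,W)\ge\mathbb E\min_j\{(j-c)_+ +N_j\}-\log(m+1)-1.$$

Each $N_j$ is binomial with mean $W\rho(j)$. Put $\beta=2\ln(n(m+1))$. By Chernoff's bound, with probability at least $1-1/n$,
$$N_j\ge W\rho(j)-\sqrt{\beta W\rho(j)}\qquad\text{for all }j.$$
The function $g(y)=(y-\sqrt{\beta y})_+$ is nondecreasing and $1$-Lipschitz, and $\Lambda^\circ(c)\le m\le n$. Hence
$$f(c,W)\ge g(\Lambda^\circ(c))-O(\log n).$$
Combining this with Lemma C.1, inequality (7) and the fact that $\Lambda^\circ$ is $1$-Lipschitz gives $F(C,W)\ge g(\Lambda(C,W))-O(\log n)$, as claimed. ∎
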